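\documentclass{scrartcl}

\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{mathtools,mathpazo,amsmath,amssymb,amsthm,enumitem}
\usepackage[top=1.25in]{geometry}
\usepackage[hidelinks]{hyperref}
\setenumerate{label=\textup{(\alph*)}}

\newcommand{\prox}{\mathrm{prox}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\lb}{\mathfrak{l}}
\newcommand{\ub}{\mathfrak{u}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}

\title{Rigidity of control spaces and an order barrier for criticality measure-based error estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
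\maketitle

{\small
\textbf{Abstract.}
The criticality measure-based error estimates of Li and Milz allow for any finite dimensional control space on which the discrete and the exact proximity operators differ by at most a small constant $\rho$. We ask which spaces have this property for box constraints. For constant bounds, we show that such a space is \emph{exactly} a space of weighted piecewise constant functions outside a set of measure $O(\rho^2)$. This bound is order-optimal and independent of the dimension, and no mesh or locality is assumed. In particular, $\rho$ is bounded away from zero over all finite dimensional spaces containing the affine functions, however the constraint is discretized. If the proximity operators are compared on a ball only, then exact rigidity is lost, and we determine the optimal trade-off between $\rho$ and the approximation power of the space. In both settings, no choice of control space makes the estimates better than first order.

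\medskip\noindent
\textbf{AMS subject classifications.} 49M25, 65K10, 90C48, 41A46, 46B42
}

\section{Introduction}

Pointwise bounds on an unknown function are common in optimal control and inverse problems, and computations typically start with the choice of a finite dimensional space for this function. Li and Milz \cite{LiMilz} proposed to assess a discretization by evaluating a criticality measure of the infinite dimensional problem at the computed point. Their error estimates need no second-order conditions and are formulated for arbitrary subspaces. We study the subspaces for which the hypotheses can be met.

Let $D \coloneqq (0,1)^d$ and $U \coloneqq L^2(D)$. The problem and its discretization are
\begin{align}
\label{eq:problems}
\min_{u \in U}\, \widehat J(u) + \psi(u)
\qquad \text{and} \qquad
\min_{u_h \in U_h}\, \widehat j_h(u_h) + \psi_h(u_h).
\end{align}
The subspace $U_h \subset U$ has dimension $n<\infty$, the functions $\widehat J$ and $\widehat j_h$ are smooth, and $\psi$ and $\psi_h$ are proper, closed, and convex. For $\tau > 0$, the canonical criticality measure is
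\begin{align*}
\chi_{\mathrm{can}}(u;\tau) \coloneqq \|u - \prox_{\psi/\tau}(u - \tau^{-1}\nabla \widehat J(u))\|_U,
\end{align*}
and $\chi_{\mathrm{can},h}$ is its discrete counterpart. The estimate in \cite[Thm.~2]{LiMilz} reads
\begin{align}
\label{eq:LM}
\chi_{\mathrm{can}}(u_h;\tau) \leq \chi_{\mathrm{can},h}(u_h;\tau)
+ \tau^{-1}\rho_{\nabla \widehat J}(h)
+ \tau^{-1}\ell_{\nabla \widehat J}\,\rho_\Pi(h)
+ \rho_{\prox}(h).
\end{align}
Here $\rho_{\nabla \widehat J}$ bounds the error in the gradient, $\ell_{\nabla \widehat J}$ bounds the gradient in a space such as $H^s(D)$, and $\rho_\Pi$ is the error of approximating the unit ball of that space by $U_h$. The last term is required to satisfy \cite[Assumption~6]{LiMilz}
\begin{align}
\label{eq:consistency}
\|\prox_{\psi/\tau}(v_h) - \prox_{\psi_h/\tau}(v_h)\|_U \leq \rho_{\prox}(h)
\quad \text{for all} \quad v_h \in U_h.
\end{align}
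The estimates for the normal map and the gap function have the same form.

Condition \eqref{eq:consistency} is verified in \cite{LiMilz} for piecewise constant functions, which give first order. It is easy to find spaces with smaller $\rho_\Pi$. This raises the following question.
\begin{quote}
\emph{Which finite dimensional spaces satisfy \eqref{eq:consistency} with a small constant, and does any of them make \eqref{eq:LM} better than first order?}
\end{quote}
Candidates include finite elements, splines, spectral bases, reduced bases, and all of their enrichments, each with a freely chosen $\psi_h$.

We describe the answer for the box $[-1,1]$. Theorem~\ref{thm:rigidity} shows that if $U_h$ contains the constants and satisfies \eqref{eq:consistency}, then there is a set $E$ with
\begin{align*}
|E| \leq C \rho_{\prox}(h)^2
\end{align*}
such that the restriction of $U_h$ to $D \setminus E$ \emph{equals} the space of piecewise constant functions on a partition. The constant $C$ is absolute. Without the constants, the same holds with a weight. Thus no finite dimensional enrichment of $\spn\{1,x_1\}$ satisfies \eqref{eq:consistency} with a small constant, although $U$ itself does.

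One may hope to gain from imposing \eqref{eq:consistency} only on a ball, which suffices for the proof of \eqref{eq:LM}. More spaces then become admissible, but Theorem~\ref{thm:tradeoff} shows that they all obey
\begin{align*}
\rho_\Pi \,(\rho_\Pi + \rho_{\prox})^{s-1} \geq c\, n^{-s/d}.
\end{align*}
This trade-off is order-optimal. It implies $\rho_\Pi + \rho_{\prox} \geq c^{1/s} n^{-1/d}$, whatever the smoothness $s$.

The case $\rho_{\prox} = 0$ belongs to the classical theory of sublattices and conditional expectations \cite{Ando,Bahadur}. Stability results with dimension-free constants are known for almost disjointness preserving operators \cite{OikhbergTradacete} and for operator algebras \cite{AlekseevThom,Kitaev}. They conclude that an approximate structure is \emph{near} an exact one. Nearness does not answer our question: Example~\ref{ex:tradeoff} gives spaces that are arbitrarily near to piecewise constants, and for which $\rho_{\prox}$ stays bounded away from zero. Obstructions to accurate approximation by positive linear operators are also classical \cite{Korovkin,NochettoWahlbin}; we assume no such operator. Finally, second-order estimates for box-constrained control are available through postprocessing \cite{MeyerRoesch} and variational discretization \cite{Hinze}. They concern controls outside $U_h$ and do not use \eqref{eq:consistency}. We know of no earlier description of the spaces satisfying \eqref{eq:consistency}.

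\section{Notation and preliminaries}

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of the $L^2$ space at hand, and $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean ones. The characteristic function of a set $A$ is $\one_A$, all sets are measurable, and $\sgn 0 \coloneqq 0$. The notation $a \lesssim b$ means $a \leq Cb$ with an absolute constant $C$. For a finite dimensional subspace $V$, we denote by $\Pi$ the orthogonal projection onto $V$, and we put $Q \coloneqq I - \Pi$.

\begin{assumption}
\label{ass:box}
The function $\psi \colon U \to (-\infty,\infty]$ is proper, closed, and convex. The closure of its domain is a box $[\lb,\ub] \coloneqq \{u \in U \colon \lb \leq u \leq \ub\}$ with $\lb,\ub \in U$.
\end{assumption}

We define $\omega \coloneqq (\ub - \lb)/2$. Assumption~\ref{ass:box} holds for the function
\begin{align}
\label{eq:sparse}
\psi(u) = \beta \|u\|_{L^1(D)} + I_{[\lb,\ub]}(u), \qquad \beta \geq 0,
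\end{align}
used in \cite{LiMilz}, where $I_{[\lb,\ub]}$ is the indicator function. It also allows for nonlocal terms, such as the total variation combined with constant bounds.

Fix $\tau > 0$. For a finite dimensional subspace $V \subset U$, $R \in (0,\infty]$, and an integer $s \geq 1$, let
\begin{align*}
\delta_R(V) \coloneqq \sup_{v \in V,\ \|v\| \leq R} \dist(\prox_{\psi/\tau}(v),V),
\qquad
\rho_s(V) \coloneqq \sup_{\|f\|_{H^s(D)} \leq 1} \dist(f,V).
\end{align*}
We call $\delta(V) \coloneqq \delta_\infty(V)$ the \emph{defect} of $V$. It is the best constant in \eqref{eq:consistency}. That constant is in turn a worst-case criticality error, taken over the linear objectives that $U_h$ represents exactly.

\begin{lemma}
\label{lem:defect}
For a proper, closed, convex $\psi_h$ on $U_h$, let $\rho(\psi_h)$ be the least constant in \eqref{eq:consistency}.
\begin{enumerate}[nosep]
\item The minimum of $\rho(\psi_h)$ over all $\psi_h$ is $\delta(U_h)$.
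\item The number $\rho(\psi_h)$ is the supremum of $\chi_{\mathrm{can}}(u_h;\tau)$ over all $\widehat J = (g,\cdot)$ with $g \in U_h$ and all solutions $u_h$ to the discrete problem in \eqref{eq:problems} with $\widehat j_h = \widehat J|_{U_h}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $\prox_{\psi_h/\tau}$ maps into $U_h$, we have $\rho(\psi_h) \geq \delta(U_h)$. A self-map of a Hilbert space is a proximity operator if and only if it is nonexpansive and the gradient of a convex function \cite{Moreau}. The restriction of $\Pi \circ \prox_{\psi/\tau}$ to $U_h$ inherits both properties; cf.\ \cite{Combettes}. It attains equality.

(b) A point $u_h$ is a solution if and only if $u_h = \prox_{\psi_h/\tau}(v_h)$ with $v_h = u_h - g/\tau$. In this case, $\chi_{\mathrm{can}}(u_h;\tau)$ is the left-hand side of \eqref{eq:consistency}. Each $v_h \in U_h$ occurs, with $g = \tau(\prox_{\psi_h/\tau}(v_h) - v_h)$.
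\end{proof}

\section{Rigidity of control spaces}

The following theorem describes the spaces with small defect.

\begin{theorem}
\label{thm:rigidity}
There is an absolute constant $C_0$ with the following property. Let Assumption~\ref{ass:box} hold, and let $V \subset U$ be a subspace of dimension $n < \infty$. Then there exist $E \subset D$, disjoint sets $B_1,\dots,B_m \subset D \setminus E$ with $0 \leq m \leq n$, and $w \in V$ such that
\begin{align}
\label{eq:rigidity}
\|\omega\|_{L^2(E)} \leq C_0\, \delta(V)
\qquad \text{and} \qquad
\{v \one_{D \setminus E} \colon v \in V\} = \spn\{w\one_{B_1},\dots,w\one_{B_m}\}.
\end{align}
The weight satisfies $\| |w| - \omega \|_{L^2(B_1 \cup \dots \cup B_m)} \leq \delta(V)$. If $1 \in V$, then the sets $B_j$ partition $D \setminus E$ up to a null set, and the span in \eqref{eq:rigidity} equals $\spn\{\one_{B_1},\dots,\one_{B_m}\}$.
\end{theorem}

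The proof has three stages. We first construct a partition whose cells are seldom split by the sign of a function in $V$. Next, we find a basis of $V$ that is exactly triangular on most of this partition. Triangularity then lets us choose a single function that splits all cells on which $V$ is not constant. These cells must therefore be rare.

Until the proof of Theorem~\ref{thm:rigidity}, we work in a normalized setting.

\begin{assumption}
\label{ass:normalized}
The pair $(\Omega,\mu)$ is a probability space, $V \subset L^2(\mu)$ has dimension $n<\infty$, $1 \in V$, and $\|Q \sgn v\| \leq \varepsilon$ for all $v \in V$.
\end{assumption}

Let $\Phi \colon \Omega \to \R^n$ collect pointwise representatives of an orthonormal basis of $V$, with first component equal to $1$. For $a \in \R^n$, put $v_a \coloneqq \langle a,\Phi\rangle$. We define
\begin{align*}
\mathcal S \coloneqq \{\sigma \colon \Omega \to \{-1,1\} \ \text{measurable with} \ \|Q\sigma\| \leq \varepsilon\}.
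\end{align*}
By dominated convergence, $\mathcal S$ contains each $\{-1,1\}$-valued pointwise limit of signs of functions in $V$. In particular, it contains $\sigma_a \coloneqq \lim_{t \downarrow 0} \sgn(v_a - t)$.

\subsection{Construction of a partition}

\begin{lemma}
\label{lem:product}
If $|f| \leq 1$ and $|g| \leq 1$, then $\|Q(fg)\| \leq 2(\|Qf\| + \|Qg\| + \varepsilon)$.
\end{lemma}

\begin{proof}
The function $F(r) \coloneqq \min\{r^2,4\} = 4 + \int_{-2}^2 t \sgn(r-t) \dd t$ satisfies $\|QF(v)\| \leq 4\varepsilon$ for $v \in V$. Since it is $4$-Lipschitz, $\|QF(u)\| \leq 4\|Qu\| + 4\varepsilon$ for $u \in L^2(\mu)$. Now use $4fg = F(f+g) - F(f-g)$.
\end{proof}

Let $\nu \coloneqq \Phi/|\Phi|$ and $\kappa(x,y) \coloneqq |\Phi(x)|/|\Phi(y)|$. We define a pseudometric $\Delta$ and probability measures $P_x$ by
\begin{align*}
\Delta(x,y) \coloneqq |\nu(x) - \nu(y)| + |\log \kappa(x,y)|,
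\qquad
P_x(\mathrm{d}y) \coloneqq \langle \nu(x),\Phi(y)\rangle^2 \mu(\mathrm{d}y).
\end{align*}
Let $P$ be the probability measure $\mu(\mathrm{d}x)P_x(\mathrm{d}y)$ on $\Omega^2$. The next proof uses two standard identities for signs of Gaussian linear forms; see \cite{GoemansWilliamson,Rietz}.

\begin{lemma}
\label{lem:coupling}
We have $P\{\sigma(x) \neq \sigma(y)\} \lesssim \varepsilon^2$ for all $\sigma \in \mathcal S$, and $\int \min\{1,\Delta^2\} \dd P \lesssim \varepsilon^2$.
\end{lemma}

\begin{proof}
Let $\xi$ be a standard Gaussian vector in $\R^n$. Then $\mathbb E[\xi \sigma_\xi(x)] = \sqrt{2/\pi}\,\nu(x)$. For $\sigma \in \mathcal S$, Bessel's inequality and Lemma~\ref{lem:product} give
\begin{align*}
\sum_{i=1}^n \|Q(\sigma\nu_i)\|^2 \leq \frac{\pi}{2}\, \mathbb E \|Q(\sigma\sigma_\xi)\|^2 \leq 18\pi\varepsilon^2.
\end{align*}
With respect to $\mu \otimes \mu$, the measure $\kappa^2 P$ has density $\langle \Phi(x),\nu(y)\rangle^2$, so its mass is one. The measure $\kappa P$ has density $\langle \Phi(x),\Phi(y)\rangle \langle \nu(x),\nu(y)\rangle$, whose first factor is the kernel of $\Pi$. Hence
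\begin{align}
\label{eq:identity}
\int \big(1 - \sigma(x)\sigma(y)\kappa(x,y)\big)^2 \dd P
= 2 - 2\sum_{i=1}^n \|\Pi(\sigma\nu_i)\|^2
= 2\sum_{i=1}^n \|Q(\sigma\nu_i)\|^2
\leq 36\pi\varepsilon^2.
\end{align}
The integrand is at least one where $\sigma(x) \neq \sigma(y)$. This proves the first claim.

The probability of $\sigma_\xi(x) \neq \sigma_\xi(y)$ is the angle between $\nu(x)$ and $\nu(y)$ divided by $\pi$. Averaging the first claim over $\sigma = \sigma_\xi$ gives $\int |\nu(x) - \nu(y)| \dd P \lesssim \varepsilon^2$. Taking $\sigma = 1$ in \eqref{eq:identity} gives $\int (1-\kappa)^2 \dd P \lesssim \varepsilon^2$. Finally, $\min\{1,\Delta^2\} \lesssim |\nu(x) - \nu(y)| + (1-\kappa)^2$.
\end{proof}

\begin{lemma}
\label{lem:partition}
There is a partition $A_0,\dots,A_k$ of $\Omega$ such that
\begin{enumerate}[nosep]
\item $\mu(A_0) \lesssim \varepsilon^2$, and $\mu(A_j) > 0$ for $j \geq 1$,
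\item $\|Q \sum_{j=1}^k c_j \one_{A_j}\| \lesssim \varepsilon$ for all $c_1,\dots,c_k \in [-1,1]$, and
\item for all $\sigma \in \mathcal S$,
\begin{align*}
\sum_{j=1}^k \frac{(\mu\otimes\mu)\{(x,y) \in A_j^2 \colon \sigma(x) \neq \sigma(y)\}}{\mu(A_j)} \lesssim \varepsilon^2.
\end{align*}
\end{enumerate}
\end{lemma}

\begin{proof}
Let $r \coloneqq 1/10$, $N(x,t) \coloneqq \{y \colon \Delta(x,y) < t\}$, and
\begin{align*}
\eta(x) \coloneqq \int \min\{1,\Delta(x,y)^2\}\, P_x(\mathrm{d}y),
\qquad
K_x(y) \coloneqq \frac{\langle \Phi(x),\Phi(y)\rangle}{|\Phi(x)|^2}.
\end{align*}
Then $K_x \in V$ and $P_x = |\Phi(x)|^2 K_x^2 \mu$. Lemma~\ref{lem:coupling} gives $\int \eta \dd\mu \lesssim \varepsilon^2$. From $K_x(y) = (1 - |\nu(x)-\nu(y)|^2/2)/\kappa(x,y)$, we get
\begin{align}
\label{eq:kernel}
1/2 \leq K_x(y) \leq 2
\quad \text{and} \quad
|K_x(y) - 1| \lesssim \Delta(x,y)
\qquad \text{if} \quad \Delta(x,y) \leq 5r.
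\end{align}
Call $x$ \emph{good} if $\eta(x) \leq 10^{-5}$. For good $x$, Markov's inequality and \eqref{eq:kernel} yield
\begin{align}
\label{eq:good}
P_x(\Omega \setminus N(x,r/2)) \leq 1/250
\qquad \text{and} \qquad
\mu(N(x,r/2)) \geq 1/(8|\Phi(x)|^2).
\end{align}

Two good points $x$, $x'$ cannot satisfy $r \leq \Delta(x,x') \leq 4r$. Otherwise, $N(x',r/2)$ would lie in $N(x,5r) \setminus N(x,r/2)$, and \eqref{eq:kernel} and \eqref{eq:good} would give
\begin{align*}
\frac{1}{250} \geq P_x(N(x',r/2)) \geq \frac{|\Phi(x)|^2}{32|\Phi(x')|^2} \geq \frac{e^{-8r}}{32} > \frac{1}{100}.
\end{align*}
Thus $\Delta < r$ is an equivalence relation on the good points, and balls of radius $r$ around inequivalent good points are disjoint. There are at most $2n$ classes, because $\int_{N(x,r)} |\Phi|^2 \dd\mu \geq P_x(N(x,r)) \geq 1/2$ for good $x$, while $\int |\Phi|^2 \dd\mu = n$.

In each class of positive measure, choose a point $x_j$ at which $\eta$ does not exceed its mean over the class. Put $A_j \coloneqq N(x_j,r)$, and let $A_0$ be the rest of $\Omega$. Almost no point of $A_0$ is good, which gives (a). Points of $A_j$ outside the class of $x_j$ are not good, so $\eta(x_j)\mu(A_j) \leq \int_{A_j} \eta \dd\mu$.

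By \eqref{eq:kernel}, we have $|K_{x_j} - \one_{A_j}|^2 \lesssim K_{x_j}^2 \min\{1,\Delta(x_j,\cdot)^2\}$ on $\Omega$. Together with \eqref{eq:good}, this gives
\begin{align*}
\sum_{j=1}^k \|Q\one_{A_j}\|^2
\lesssim \sum_{j=1}^k \frac{\eta(x_j)}{|\Phi(x_j)|^2}
\leq 8\sum_{j=1}^k \eta(x_j)\mu(A_j)
\lesssim \varepsilon^2.
\end{align*}
For independent uniform signs $\gamma_j$, the functions $f \coloneqq \sum_j \gamma_j c_j \one_{A_j}$ and $g \coloneqq \sum_j \gamma_j \one_{A_j}$ therefore satisfy $\mathbb E(\|Qf\|^2 + \|Qg\|^2) \lesssim \varepsilon^2$. Since $fg = \sum_j c_j\one_{A_j}$, Lemma~\ref{lem:product} proves (b).

On $A_j^2$, the density of $P$ is $|\Phi(x)|^2K_x(y)^2 \gtrsim |\Phi(x_j)|^2 \gtrsim 1/\mu(A_j)$. Hence (c) follows from Lemma~\ref{lem:coupling}.
\end{proof}

\subsection{An exactly triangular structure}

The next lemma passes from estimates to exact linear relations. Its proof moves a point through the faces of the zonoid generated by $\Phi$. The description of these faces \cite{Bolker} and the lexicographic composition of sign vectors \cite{Bjorner} are standard.

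\begin{lemma}
\label{lem:flag}
There are subspaces $\R^n = L_0 \supset \dots \supset L_p$ with $L_i = L_{i-1} \cap a_i^\perp$ and $a_i \in L_{i-1} \setminus \{0\}$, an index set $\mathcal J \subset \{1,\dots,k\}$, an injective map $j \mapsto i(j)$ from $\mathcal J$ to $\{1,\dots,p\}$, and sets $A_j' \subset A_j$ such that
\begin{align*}
\mu\Big(\Omega \setminus \bigcup_{j \in \mathcal J} A_j'\Big) \lesssim \varepsilon^2,
\end{align*}
and, for each $j \in \mathcal J$, we have $\Phi \in L_{i(j)-1}$ and $v_{a_{i(j)}} > 0$ on $A_j'$.
\end{lemma}

\begin{proof}
\emph{Step 1: construction.}
Let $T \coloneqq 2k+2$. For $t \in [0,T]$, define
\begin{align*}
g_t \coloneqq \min\{2,\max\{0,t-2j\}\} \quad \text{on} \quad A_j, \qquad j = 0,\dots,k.
\end{align*}
Thus $g_t$ rises from $0$ to $2$ on one cell after the other. Given $L_i$, we put
\begin{align*}
\Omega_i \coloneqq \{\Phi \in L_i\},
\qquad
Z_i \coloneqq \Big\{\int_{\Omega_i} f\Phi \dd\mu \colon |f| \leq 1\Big\}.
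\end{align*}
The set $Z_i \subset L_i$ is convex and compact. We inductively choose $L_i$, a time $t_i\in[0,T]$, and the values of two functions $g$ and $\sigma^*$ on $\Omega \setminus \Omega_i$, such that the continuous curve
\begin{align*}
z_i(t) \coloneqq \int_{\Omega \setminus \Omega_i} (g - \sigma^*)\Phi \dd\mu + \int_{\Omega_i} g_t\Phi \dd\mu
\end{align*}
satisfies $z_i(t_i) \in Z_i$. The whole curve then lies in $L_i$. We start with $t_0 \coloneqq 0$.

If $z_i(T) \in Z_i$, we stop and set $p \coloneqq i$. Otherwise, let $t_{i+1}$ be the last time at which $z_i$ lies in $Z_i$. Then $z_i(t_{i+1})$ is a boundary point of $Z_i$ in $L_i$, so it maximizes $\langle a_{i+1},\cdot\rangle$ over $Z_i$ for some $a_{i+1} \in L_i \setminus \{0\}$. This defines $L_{i+1}$. On $G_{i+1} \coloneqq \Omega_i \setminus \Omega_{i+1}$, where $v_{a_{i+1}} \neq 0$, we set
\begin{align*}
g \coloneqq g_{t_{i+1}} \qquad \text{and} \qquad \sigma^* \coloneqq \sgn v_{a_{i+1}}.
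\end{align*}
Write $z_i(t_{i+1}) = \int_{\Omega_i} f\Phi \dd\mu$ with $|f| \leq 1$. Maximality forces $f = \sigma^*$ almost everywhere on $G_{i+1}$. Hence $z_{i+1}(t_{i+1}) = \int_{\Omega_{i+1}} f\Phi \dd\mu \in Z_{i+1}$, as required.

The construction stops after at most $n$ steps. On $G_{p+1} \coloneqq \Omega_p$, we set $g \coloneqq 2$ and $\sigma^* \coloneqq 0$. Since $z_p(T) \in Z_p$, there is a function $f$ with $|f| \leq \one_{G_{p+1}}$ such that
\begin{align}
\label{eq:orthogonal}
e \coloneqq g - \sigma^* - f \quad \text{is orthogonal to } V.
\end{align}

\emph{Step 2: the function $e$ is small.}
For signs $\gamma_1,\dots,\gamma_{p+1}$, we have the pointwise limit
\begin{align*}
\lim_{\lambda \downarrow 0}\, \sgn\Big(\sum_{i=1}^p \gamma_i\lambda^i v_{a_i} + \gamma_{p+1}\lambda^{p+1}\Big)
= \sum_{i=1}^p \gamma_i\sigma^*\one_{G_i} + \gamma_{p+1}\one_{G_{p+1}}.
\end{align*}
These functions belong to $\mathcal S$. The function $\sigma^*$ is the average of two of them, so $\|Q\sigma^*\| \leq \varepsilon$. For independent uniform signs, the limit takes different values at points of different sets $G_i$ with probability $1/2$. Let $i(j)$ maximize $\mu(A_j \cap G_i)$ over $i$. Averaging Lemma~\ref{lem:partition}(c) gives
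\begin{align}
\label{eq:majority}
\sum_{j=1}^k \mu(A_j \setminus G_{i(j)})
\leq \sum_{j=1}^k \frac{\mu(A_j)^2 - \sum_i \mu(A_j \cap G_i)^2}{\mu(A_j)}
\lesssim \varepsilon^2.
\end{align}
The function $g$ takes values in $[0,2]$ and is constant on each $A_j \cap G_{i(j)}$. Thus \eqref{eq:majority} and Lemma~\ref{lem:partition}(a), (b) imply $\|Qg\| \lesssim \varepsilon$.

On $G_{p+1}$, we have $g - \sigma^* = 2$ and $1 \leq e \leq 3$. Elsewhere, $e = g - \sigma^*$. By \eqref{eq:orthogonal},
\begin{align*}
\|e\|^2 \leq \tfrac32 (e,g-\sigma^*) = \tfrac32 (e,Q(g-\sigma^*)) \lesssim \varepsilon\|e\|.
\end{align*}
Consequently, $\mu\{|e| \geq 1\} \lesssim \varepsilon^2$.

\emph{Step 3: conclusion.}
For $j \geq 1$, let $A_j' \coloneqq A_j \cap G_{i(j)} \cap \{|e| < 1\}$, and let $\mathcal J \coloneqq \{j \colon \mu(A_j') > 0\}$. The preceding bounds give the measure estimate. At a point where $|e| < 1$, we must have $\sigma^* = 1$ and $0 < g < 2$. For $j \in \mathcal J$, it follows that $i(j) \leq p$, that $v_{a_{i(j)}} > 0$ on $A_j'$, and that $2j < t_{i(j)} < 2j+2$. The last property shows that $i(j)$ determines $j$.
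\end{proof}

\subsection{Exact piecewise constancy}

\begin{lemma}
\label{lem:exact}
Under Assumption~\ref{ass:normalized}, there are disjoint sets $B_1,\dots,B_m$ with $m \leq n$ whose union $B$ satisfies $\mu(\Omega \setminus B) \lesssim \varepsilon^2$ and $\{v\one_B \colon v \in V\} = \spn\{\one_{B_1},\dots,\one_{B_m}\}$.
\end{lemma}

\begin{proof}
For $j \in \mathcal J$, let $B_j$ be a set of largest measure among the sets $A_j' \cap \{\Phi = z\}$, $z \in \R^n$. Put $\beta_j \coloneqq \mu(A_j' \setminus B_j)$. We say that $b \in \R^n$ \emph{splits} $j$ if both $A_j' \cap \{v_b > 0\}$ and $A_j' \cap \{v_b < 0\}$ have measure at least $\beta_j/4$. We show by downward induction on $i$ that the Borel set
\begin{align*}
\mathcal B_i \coloneqq \{b \in L_i \colon b \text{ splits all } j \in \mathcal J \text{ with } i(j) > i\}
\end{align*}
has positive Lebesgue measure in $L_i$. On the zero space, this measure is the unit mass.

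We have $\mathcal B_p = L_p$. Suppose the claim holds for some $i \geq 1$. Since $v_{a_i}$ vanishes on $A_j'$ whenever $i(j) > i$, adding a multiple of $a_i$ to $b\in\mathcal B_i$ preserves the splitting of these $j$. If $i$ is not of the form $i(j)$, then $\mathcal B_{i-1} = \mathcal B_i + \R a_i$, and we are done.

Let $i = i(j)$, and define $\Psi \coloneqq \Phi/v_{a_i}$ on $A_j'$. If $x,y \in A_j'$ and $\Phi(x) \neq \Phi(y)$, then $\Psi(x) - \Psi(y)$ lies in $L_{i-1} \cap a_i^\perp = L_i$. It is nonzero, because the first component of $\Phi$ is $1$. By Fubini's theorem, for almost every $b \in \mathcal B_i$, the function $q \coloneqq \langle b,\Psi\rangle$ separates almost every such pair $(x,y)$. Fix such a vector $b$. Then $\Phi$ is essentially constant on each level set of $q$ of positive measure. Hence all level sets of $q$ have measure at most $\mu(B_j)$.

On $A_j'$, the function $v_{b - ta_i}$ has the sign of $q - t$. If $\beta_j = 0$, then $b - ta_i$ splits $j$ for all $t$. Otherwise, let $t^*$ be a median of $q$. One of the sets $\{q > t^*\}$ and $\{q < t^*\}$ has measure at least $\beta_j/2$; by symmetry, assume it is the first. For all $t > t^*$ sufficiently close to $t^*$,
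\begin{align*}
\mu\{q > t\} \geq \beta_j/4
\qquad \text{and} \qquad
\mu\{q < t\} \geq \mu(A_j')/2 \geq \beta_j/4.
\end{align*}
Thus $b - ta_i \in \mathcal B_{i-1}$ for an interval of $t$. Fubini's theorem completes the induction.

Choose $b \in \mathcal B_0$, and apply Lemma~\ref{lem:partition}(c) to $\sigma_b$. If $\mu_j^\pm \coloneqq \mu(A_j \cap \{\sigma_b = \pm1\})$, then the $j$th summand is
\begin{align*}
\frac{2\mu_j^+\mu_j^-}{\mu_j^+ + \mu_j^-} \geq \min\{\mu_j^+,\mu_j^-\} \geq \beta_j/4
\qquad \text{for} \quad j \in \mathcal J.
\end{align*}
Hence $\sum_j \beta_j \lesssim \varepsilon^2$, and Lemma~\ref{lem:flag} gives the measure estimate.

Discard the null sets among the $B_j$. The value of $\Phi$ on $B_j$ lies in $L_{i(j)-1} \setminus L_{i(j)}$, and the indices $i(j)$ are distinct. These values are therefore linearly independent. So there are at most $n$ of them, and the values of $v_a$ on the sets $B_j$ can be prescribed freely.
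\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigidity}]
Write $\delta \coloneqq \delta(V)$. Let $D_V$ be the set where some element of a fixed basis of $V$ is nonzero. Call $v \in V$ \emph{generic} if $v \neq 0$ almost everywhere on $D_V$. By Fubini's theorem, a generic $v_0$ exists. We claim that
\begin{align}
\label{eq:signs}
\dist(\omega \sgn v,V) \leq \delta \quad \text{for all} \quad v \in V.
\end{align}

Let $v$ be generic, $u_t \coloneqq \prox_{\psi/\tau}(tv)$, and $u^* \coloneqq (\lb+\ub)/2 + \omega\sgn v$. For $u \in \mathrm{dom}(\psi)$, the definition of $u_t$ gives
\begin{align*}
t(v,u-u_t) \leq \tfrac12\|u\|^2 + \tau^{-1}(\psi(u) - \psi(u_t)).
\end{align*}
The function $\psi$ has a continuous affine minorant, so it is bounded below on the box. Hence $\liminf_{t\to\infty}(v,u_t) \geq (v,u)$. By density, this also holds for $u = u^*$. Therefore
\begin{align*}
\int_D |v|\,|u^* - u_t| \dd x = (v,u^*-u_t) \to 0 \quad \text{as} \quad t \to \infty.
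\end{align*}
Since $|u^* - u_t| \leq 2\omega$, we get $u_t \to u^*$ in $L^2(D_V)$. Applying this also to $-v$ shows that $\frac12(u_t - u_{-t})\one_{D_V} \to \omega\sgn v$ in $U$. Multiplication by $\one_{D_V}$ does not increase the distance to $V$, so \eqref{eq:signs} holds for generic $v$. For arbitrary $v$, the functions $v \pm \lambda v_0$ are generic for all but countably many $\lambda$, and the average of their signs tends to $\sgn v$ as $\lambda \to 0$. This proves \eqref{eq:signs}.

Let $w \coloneqq \Pi(\omega\sgn v_0)$. Then $\||w| - \omega\|_{L^2(D_V)} \leq \delta$. If $w = 0$, take $E \coloneqq D_V$ and $m \coloneqq 0$. Otherwise, equip $\Omega \coloneqq \{w \neq 0\}$ with $\mu \coloneqq \|w\|^{-2}w^2\dd x$. By \eqref{eq:signs}, we have $\dist(|w|\sgn v,V) \leq 2\delta$ for all $v \in V$. Dividing by $w$, we see that $\{v/w \colon v \in V\}$ satisfies Assumption~\ref{ass:normalized} with $\varepsilon = 2\delta/\|w\|$ and dimension at most $n$.

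Take $B_1,\dots,B_m$ from Lemma~\ref{lem:exact}, and let $E \coloneqq D_V \setminus \bigcup_j B_j$. Then the spaces in \eqref{eq:rigidity} coincide, and
\begin{align*}
\|\omega\|_{L^2(E)} \leq \delta + \|w\|_{L^2(E)} \lesssim \delta.
\end{align*}
If $1 \in V$, then \eqref{eq:rigidity} forces the $B_j$ to cover almost all of $D \setminus E$, and it forces $w$ to be a nonzero constant on each of them.
\end{proof}

Neither the size of $E$ nor the presence of the weight can be improved.

\begin{example}
Let $\psi \coloneqq I_{[-1,1]}$, $F \subset D$, and $V \coloneqq \spn\{1,\one_F,x_1\one_F\}$. For $v \in V$, the function $\prox_{\psi/\tau}(v)$ is constant outside $F$ and bounded by one. Hence $\delta(V) \leq |F|^{1/2}$. Each set $E$ as in Theorem~\ref{thm:rigidity} contains $F$ up to a null set, so $\|\omega\|_{L^2(E)} \geq \delta(V)$.

If instead $\psi \coloneqq I_{[-\omega,\omega]}$, then $\spn\{\omega\one_{B_1},\dots,\omega\one_{B_m}\}$ has defect zero for all disjoint sets $B_j$.
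\end{example}

\section{Order barriers}

\subsection{Consistency on the whole control space}

A defect below a fixed threshold already limits the approximation order to one.

\begin{corollary}
\label{cor:barrier}
Let Assumption~\ref{ass:box} hold, and let $V \subset U$ have finite dimension $n \geq 1$.
\begin{enumerate}[nosep]
\item If $1 \in V$ and $x_1 \in V$, then $\delta(V) \geq \|\omega\|/C_0$.
\item If $\lb < \ub$ almost everywhere, then there is $c = c(\omega,d,s) > 0$ such that $\delta(V) \leq c$ implies $\rho_s(V) \geq c\,n^{-1/d}$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) By Theorem~\ref{thm:rigidity}, the function $x_1$ is essentially constant on each $B_j$. Hence $D \setminus E$ is a null set.

(b) Since $\omega > 0$, we can choose $c$ so that $\|\omega\|_{L^2(E)} \leq C_0c$ implies $|E| \leq 1/2$. Let $X(x) \coloneqq (1,x) \in \R^{d+1}$, let $r\in(0,1)$, and let $F \coloneqq \{|X - \Pi X| \leq r\}$, with $\Pi$ acting componentwise. By \eqref{eq:rigidity}, we may take $\Pi X$ to vanish outside $E \cup \bigcup_j B_j$ and to map each $B_j$ into a line through the origin. Since $|X| \geq 1$, we have $F \subset E \cup \bigcup_j B_j$.

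For $x,y \in F \cap B_j$, the sine of the angle between $X(x)$ and $X(y)$ is at most $2r$. Thus $|x-y| \leq |X(x) \wedge X(y)| \leq 2(d+1)r$, and
\begin{align*}
|F| \leq 1/2 + n\,(2(d+1)r)^d.
\end{align*}
For $r \coloneqq (4n)^{-1/d}/(2d+2)$, we get $|F| \leq 3/4$, and so $\|X - \Pi X\| \geq r/2$. The components of $X$ belong to $H^s(D)$. Decreasing $c$ completes the proof.
\end{proof}

\subsection{Consistency on a ball}

We now consider $\delta_R$ with $R < \infty$. Here we only need the proximity operator to have a kink on part of the domain.

\begin{assumption}
\label{ass:kink}
The function $\psi$ is proper, closed, and convex. There are an open cube $D_0 \subset D$, a function $b \in H^s(D)$, and $\lambda > 0$ such that
\begin{align*}
\prox_{\psi/\tau}(b+f) = \prox_{\psi/\tau}(b) + \min\{f,0\}
\quad \text{whenever} \quad |f| \leq \lambda\one_{D_0}.
\end{align*}
\end{assumption}

For \eqref{eq:sparse}, the proximity operator is soft thresholding followed by projection onto the box. Assumption~\ref{ass:kink} then holds if $\ub|_{D_0} \in H^s(D_0)$ and $\ub \geq \max\{\lb,0\} + \lambda$ on $D_0$. Indeed, we can take for $b$ an extension of $(\ub + \beta/\tau)|_{D_0}$. This covers the three test problems in \cite[sect.~6]{LiMilz}.

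\begin{theorem}
\label{thm:tradeoff}
Let Assumption~\ref{ass:kink} hold, and let $\|b\| < R < \infty$. There is $c > 0$ such that each subspace $V \subset U$ of finite dimension $n \geq 1$ satisfies
\begin{align}
\label{eq:tradeoff}
\rho_s(V)\,\big(\rho_s(V) + \delta_R(V)\big)^{s-1} \geq c\,n^{-s/d}.
\end{align}
In particular, $\rho_s(V) + \delta_R(V) \geq c^{1/s}n^{-1/d}$.
\end{theorem}

The proof creates oscillations by repeated folding, a device known from depth separation for neural networks \cite{Telgarsky}. Each fold doubles the frequency and, up to an additive term, at most doubles the distance to $V$.

\begin{proof}
Let $\rho \coloneqq \rho_s(V)>0$ and $\theta \coloneqq \rho + \delta_R(V)$. Constants in this proof do not depend on $V$. We may assume $\lambda \leq R - \|b\|$. Since proximity operators are firmly nonexpansive, the map
\begin{align*}
H(f) \coloneqq f + 2\,\prox_{\psi/\tau}(b) - 2\,\prox_{\psi/\tau}(b+f)
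\end{align*}
is nonexpansive on $U$. If $|f| \leq \lambda\one_{D_0}$, then $H(f) = |f|$, and both $\Pi b$ and $\Pi(b+f)$ have norm at most $R$. Hence
\begin{align*}
\|Q|f|\| \leq \|Qf\| + \|QH(\Pi f)\| \leq \|Qf\| + 4(\|Qb\| + \delta_R(V)) \leq \|Qf\| + C\theta.
\end{align*}
Fix $\zeta \in C_c^\infty(D_0)$ with $0 \leq \zeta \leq 1$ and $\zeta = 1$ on an axis-parallel cube $D_1$ of side $\ell$. The seminorm $q(f) \coloneqq \|Q(\zeta f)\|$ satisfies $q(f) \leq C\rho\|f\|_{H^s(D)}$. By homogeneity, the last display gives
\begin{align}
\label{eq:abs}
q(|f|) \leq q(f) + C\theta\|f\|_{L^\infty(D)} \quad \text{for all} \quad f \in L^\infty(D).
\end{align}
Each $F \in C^2([-1,1])$ differs from $r \mapsto \frac12\int_{-1}^1 F''(t)|r-t|\dd t$ by an affine function. Thus \eqref{eq:abs} implies
\begin{align}
\label{eq:smooth}
q(F(f)) \leq C_F(q(f) + \theta) \quad \text{if} \quad |f| \leq 1.
\end{align}

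Let $\Lambda$ be the $2\pi$-periodic function with $\Lambda(t) = 1 - 2|t|/\pi$ on $[-\pi,\pi]$. Then
\begin{gather*}
\Lambda(t) = \frac4\pi\arcsin\frac{|\cos(t/2)| - |\sin(t/2)|}{\sqrt2},
\\
\Lambda(2t) = 2|\Lambda(t)| - 1,
\qquad
\cos t = \sin(\pi\Lambda(t)/2).
\end{gather*}
For $z \in \R^d$, let $\Lambda_z \coloneqq \Lambda(\langle z,\cdot\rangle)$. The first identity, \eqref{eq:abs}, and \eqref{eq:smooth} give $q(\Lambda_z) \leq C(\theta + \rho|z|^s)$. The second identity and \eqref{eq:abs} give $q(\Lambda_{2z}) \leq 2q(\Lambda_z) + C\theta$. Starting from $2^{-j}z$, folding $j$ times, and using the third identity, we obtain
\begin{align}
\label{eq:cosine}
q(\cos\langle z,\cdot\rangle) \leq C\,2^j\big(\theta + \rho\,2^{-js}|z|^s\big)
\quad \text{for all integers} \quad j \geq 0.
\end{align}

Let $N \coloneqq \lceil(2n)^{1/d}\rceil$. The cosines with $z \in (2\pi/\ell)\{1,\dots,N\}^d$ are orthogonal in $L^2(D_1)$, with squared norms $\ell^d/2$. There are at least $2n$ of them. By Bessel's inequality, one of them has squared distance at least $\ell^d/4$ from $V|_{D_1}$. For this cosine, \eqref{eq:cosine} yields
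\begin{align*}
1 \leq C_1\big(2^j\theta + 2^{-j(s-1)}\rho N^s\big) \quad \text{for all integers} \quad j \geq 0.
\end{align*}
If $C_1\theta \leq 1/2$, choose $j$ with $1/4 < C_12^j\theta \leq 1/2$. Then $1/2 \leq C_1(4C_1\theta)^{s-1}\rho N^s$, which gives \eqref{eq:tradeoff}. If $C_1\theta > 1/2$, apply $q(f) \leq C\rho\|f\|_{H^s(D)}$ to the same cosine. We get $1 \leq C\rho N^s$, and \eqref{eq:tradeoff} follows again.
\end{proof}

The trade-off is attained, up to constants, for defects ranging from order $n^{-1/d}$ to order one.

\begin{example}
\label{ex:tradeoff}
Let $\psi$ be given by \eqref{eq:sparse} with $\lb = -1$ and $\ub = 1$. Let $M$ divide $N$. Denote by $Y$ the piecewise constants on the grid of cubes of side $1/N$, and by $W$ the discontinuous piecewise polynomials of degree less than $s$ on the grid of side $1/M$. Let $\Pi_Y$ and $\Pi_W$ be the orthogonal projections, and define
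\begin{align*}
V \coloneqq W \oplus (Y \cap W^\perp).
\end{align*}
Poincar\'e's inequality and an inverse estimate give $\|v - \Pi_Yv\| \leq \gamma\|v\|$ for $v \in W$, and hence for $v \in V$, where $\gamma \coloneqq C(d,s)M/N$. Suppose $\gamma \leq 1/2$. Then $\Pi_Y$ is injective on $V$. Since $\dim V \geq \dim Y$, it maps $V$ onto $Y$. Consequently,
\begin{align*}
\dim V = N^d \qquad \text{and} \qquad \dist(y,V) \leq 2\gamma\|y\| \quad \text{for all} \quad y \in Y.
\end{align*}
The proximity operator maps $Y$ into the unit ball of $Y$, so $\delta_R(V) \leq (R+2)\gamma$.

If $\|f\|_{H^s(D)} \leq 1$, then $f' \coloneqq f - \Pi_Wf$ has norm at most $CM^{-s}$ and broken $H^1$ seminorm at most $CM^{1-s}$. Moreover, $\dist(f,V) \leq \|f' - \Pi_Yf'\| + 2\gamma\|f'\|$. Altogether,
\begin{align*}
\delta_R(V) \leq C\,M N^{-1} \qquad \text{and} \qquad \rho_s(V) \leq C\,M^{1-s}N^{-1}.
\end{align*}
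For each such $M$, the left-hand side of \eqref{eq:tradeoff} is at most $CN^{-s}$.

If $s \geq 2$, then $V$ contains the affine functions, and Corollary~\ref{cor:barrier}(a) gives $\delta(V) \geq 1/C_0$. Yet both $\delta_R(V)$ and the gap between $V$ and $Y$ tend to zero with $M/N$. So Theorem~\ref{thm:rigidity} fails with $\delta_R$ in place of $\delta$, and nearness to piecewise constants does not ensure a small constant in \eqref{eq:consistency}.
\end{example}

\section{Applications}

\subsection{Finite element, spline, and enriched spaces}

Let Assumption~\ref{ass:box} hold with $\omega \neq 0$, and let $U_h$ be any finite dimensional space containing the affine functions. Examples are continuous and discontinuous finite elements of degree at least one on arbitrary meshes, splines, polynomials, and their sums with any finite dimensional space. Lemma~\ref{lem:defect} and Corollary~\ref{cor:barrier}(a) show that, for each $\psi_h$, there is a linear objective with gradient in $U_h$ and an exact discrete solution $u_h$ with
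\begin{align*}
\chi_{\mathrm{can},h}(u_h;\tau) = 0
\qquad \text{and} \qquad
\chi_{\mathrm{can}}(u_h;\tau) \geq \|\omega\|/(2C_0).
\end{align*}

This applies in particular to $\psi_h = \psi|_{U_h}$. The remark after Assumption~6 in \cite{LiMilz}, that this choice gives $\rho_{\prox} = 0$, therefore needs the additional hypothesis that $\prox_{\psi/\tau}$ maps $U_h$ into itself. The hypothesis holds for \eqref{eq:sparse} with constant bounds and piecewise constant controls. The theorems of \cite{LiMilz} are not affected.

\subsection{The three error estimates}

Take $H^s(D)$ as the regularity space in \cite{LiMilz}, and put $h \coloneqq (\dim U_h)^{-1/d}$. The estimates for the normal map and the canonical measure \cite[Thms.~1 and~2]{LiMilz} contain positive multiples of $\rho_\Pi(h) \geq \rho_s(U_h)$ and of $\rho_{\prox}(h) \geq \delta_R(U_h)$. Under the hypotheses of Theorem~\ref{thm:tradeoff}, their discretization terms cannot be $o(h)$, even if \eqref{eq:consistency} is imposed only for $\|v_h\| \leq R$. The gap function estimate \cite[Thm.~3]{LiMilz} uses \eqref{eq:consistency} for the projection onto the box. The same conclusion holds for it when $I_{[\lb,\ub]}$ satisfies these hypotheses.

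Higher approximation order in fact makes these bounds worse. If $\rho_\Pi(h) = O(h^\alpha)$ with $1 < \alpha \leq s$, then \eqref{eq:tradeoff} gives
\begin{align*}
\rho_{\prox}(h) \geq c\,h^{(s-\alpha)/(s-1)} \quad \text{for all sufficiently small } h.
\end{align*}
The exponent is less than one. For spaces of optimal order $\alpha = s$, the bounds do not converge to zero.

\section{Discussion}

Li and Milz showed that first order cannot be improved for their piecewise constant discretization. We have shown that their consistency condition essentially forces this type of control space, and that restricting the condition to a ball does not raise the order.

These statements concern uniform consistency and the estimates built on it. They do not say that higher-order spaces perform poorly on a given smooth problem: the linear objectives in Lemma~\ref{lem:defect}(b) depend on $U_h$, and their gradients need not be bounded in $H^s(D)$. They show that a higher-order theory must give up \eqref{eq:consistency}. It could compare proximity operators only at the points that smooth problems generate, or evaluate criticality at controls outside $U_h$, in the spirit of \cite{Hinze,MeyerRoesch}.

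We have not optimized $C_0$, and the value given by the proof is large. Its best value remains open, as does a version of Theorem~\ref{thm:rigidity} for vector-valued controls constrained to a convex body.

\end{document}
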